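\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Correct Features Can Hurt: Sharp Corruption Exponents for Non-convex Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the worst-case corruption tolerance of gradient descent for robust principal component analysis with features depends on the rank $r$. Xue, Deng, Panagakis and Zafeiriou proved that their projected algorithm tolerates a fraction of order $r^{-3/2}$ in each row and column, whereas identifiability allows $r^{-1}$. We show that their rate is tight up to a constant, and that the obstruction is the projection onto incoherent factors. Without the projection the tolerance rises to $r^{-4/3}$, and this exponent is also sharp. Just above it there are observations that the algorithm decomposes exactly without features, but on which it converges to a wrong matrix, for every admissible step size, once correct features are supplied. Finally, entrywise clipping gives the optimal rate $r^{-1}$ for arbitrary feasible features.
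\end{abstract}

\section{Introduction}
Robust principal component analysis (RPCA) splits an observed matrix into a low-rank part and a sparse part \citep{candes11,chandrasekaran11}. In many applications one also has features, that is, subspaces known to contain the columns and the rows of the low-rank part. Correct features only remove wrong candidates, so they cannot harm a convex program that already succeeds. For a non-convex method this is less clear, because features also change the path of the iterates.

\citet{xue17} incorporated features into factored gradient descent. If the low-rank part is incoherent and well conditioned, their algorithm recovers it when a fraction $\alpha\lesssim r^{-3/2}$ of each row and column is corrupted. They leave two matters open. They suggest that their bounds are not tight. They also observe no benefit from the convex projection that their proof requires, omit it from their comparisons, and ask for an analysis justifying the omission.

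We settle both matters for worst-case corruptions. For bounded incoherence and condition number, the results are as follows.
\begin{center}
\begin{tabular}{|l|l|l|}\hline
variant & always recovers if & can fail at\\\hline
projected & $\alpha\lesssim r^{-3/2}$ \citep{xue17} & $\alpha=O(r^{-3/2})$ (Theorem \ref{thm:proj})\\
plain (no projection) & $\alpha\lesssim r^{-4/3}$ (Theorem \ref{thm:rec}) & $\alpha\le r^{-4/3+\varepsilon}$ (Theorem \ref{thm:plain})\\
clipped & $\alpha\lesssim r^{-1}$ (Theorem \ref{thm:rec}) & $\alpha=r^{-1}$ (as does any method)\\\hline
\end{tabular}
\end{center}
Our contributions are:
\begin{itemize}
\item A lower bound matching the guarantee of Xue et al. The factor $\sqrt r$ that they lose belongs to the algorithm.
\item The exact exponent $4/3$ for the variant used in their experiments. Omitting the projection therefore improves the worst-case tolerance by a power of $r$.
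\item An observation on which correct features turn exact recovery into failure.
\item A modification with the optimal dependence on $r$ for arbitrary features. For incoherent features of dimension $d$, we also improve the tolerance of the plain variant from $1/(d\sqrt r)$ to the optimal $1/d$.
\end{itemize}

\section{Notations}
We write $A_{i\cdot}$ and $A_{\cdot j}$ for rows and columns, and call either a \emph{line}. The norms $\|A\|_2$, $\|A\|_F$, $\|A\|_\infty$ and $\|A\|_{2,\infty}$ are the spectral norm, the Frobenius norm, the largest magnitude of an entry and the largest length of a row. The Schatten norm $\|A\|_{S_p}$ is the $\ell_p$ norm of the singular values. Vectors carry the Euclidean norm, and $e_i$ is a coordinate vector. Positive constants $c,C$ are absolute and may change between occurrences. We often use the fact that $\|A\|_2\le k\|A\|_\infty$ if $A$ has at most $k$ non-zero entries per line.

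\section{Related Work}
Without features, convex programming tolerates $\alpha\lesssim1/r$ \citep{hsu11}. So do AltProj \citep{netrapalli14} and the method of \citet{cherapanamjeri17}, which compute a truncated SVD in every iteration.

Fast RPCA \citep{yi16} computes one SVD and then runs projected gradient descent on two factors. Its guarantee is $\alpha\lesssim r^{-3/2}$, a rate that also appears in \citet{chen15}. The loss arises because the initial error is small in spectral norm, while the basin of attraction is measured in Frobenius norm. Yi et al.\ note that initializing with AltProj avoids it. Manifold gradient descent \citep{zhang18} and scaled gradient descent \citep{tong21} need no incoherence projection, and those papers obtain the same exponent $3/2$.

With features, PCPF \citep{chiang16} is a convex method analysed for random supports. IRPCA-IHT \citep{niranjan17} tolerates $\alpha\lesssim1/d$ when the features are incoherent. The guarantee of \citet{xue17} allows arbitrary feasible features.

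Failures of non-convex methods are known for semi-random matrix completion \citep{cheng18} and for ill-posed RPCA problems \citep{tanner19}. We know of no earlier lower bound that separates the rank dependence of thresholded gradient descent from $1/r$.

Our upper bounds borrow several ideas. The initialization estimate is from \citet{yi16}. Treating the normal component of the error as a second-order term follows \citet{zhang18}. \citet{stoeger25} track the spectral norm to save a rank factor in matrix sensing. \citet{chen15} clip at the incoherence level in their initialization.

\section{Problem Setup}
We observe $M=L^*+S^*\in\mathbb R^{n\times n}$. The matrix $L^*=U\Sigma V^T$ has rank $r$, singular values $\sigma_1^*\ge\dots\ge\sigma_r^*$ and condition number $\kappa=\sigma_1^*/\sigma_r^*$. The matrix $S^*$ has at most $s=\alpha n$ non-zero entries per line, where $s$ is a positive integer. The features $X,Y$ have orthonormal columns, at most $d$ each, and are feasible: $XX^TU=U$ and $YY^TV=V$. Define $\mu_1,\mu_2$ by
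\[
\nu=\frac{\mu_1r}{n}=\max\{\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\},\qquad
\frac{\mu_2d}{n}=\max\{\|X\|_{2,\infty}^2,\|Y\|_{2,\infty}^2\}.
\]
Feasibility gives $\mu_1r\le\mu_2d$. The algorithm is told $r$, $\alpha$ and $\mu_1$.

Xue et al.\ describe a random support in their setup, but their proofs use only the bound per line. We work in this deterministic model. Our lower bounds make no claim about random supports.

\section{Algorithm}
\subsection{Hard-thresholding}
The operator $\mathcal T_\theta$ \emph{flags} an entry if its magnitude strictly exceeds the $(\theta n+1)$-st largest magnitude both in its row and in its column. It keeps the flagged entries and sets the others to zero.\footnote{Read literally, the formula in \citet{xue17} flags entries that are large in their row \emph{or} column. Their proofs need at most $\theta n$ flags per line, so we require both, as \citet{yi16} do. Entries tied at the threshold are not flagged, in keeping with the formulas of \citet{xue17} and \citet{zhang18}. Our lower bounds use this convention. Theorem \ref{thm:rec} holds however ties are broken.}

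\subsection{Initialization}
Let $M_0=M-\mathcal T_\alpha(M)$ have rank-$r$ truncated SVD $U_0\Sigma_0V_0^T$. Put $\tilde P_0=X^TU_0\Sigma_0^{1/2}$ and $\tilde Q_0=Y^TV_0\Sigma_0^{1/2}$.

\subsection{Gradient Descent}
Given $(P_t,Q_t)$, let $L_t=XP_tQ_t^TY^T$ and compute
\begin{align*}
S_t&=\mathcal T_{11\alpha}(M-L_t),\qquad G_t=L_t+S_t-M,\qquad D_t=P_t^TP_t-Q_t^TQ_t,\\
\tilde P_{t+1}&=P_t-\eta\big(X^TG_tYQ_t+\tfrac1{16}P_tD_t\big),\\
\tilde Q_{t+1}&=Q_t-\eta\big(Y^TG_t^TXP_t-\tfrac1{16}Q_tD_t\big).
\end{align*}
The level $11\alpha$ equals the choice $\alpha+\min(10\alpha,0.1)$ of Xue et al., since $\alpha\le0.01$ throughout. As in their analysis, both factors are updated simultaneously. We study three variants.
\begin{itemize}
\item \emph{Projected.} For $t\ge0$, $P_t$ is the Euclidean projection of $\tilde P_t$ onto
\[
\mathcal P=\{P:\|XP\|_{2,\infty}^2\le2\nu\|\tilde P_0\|_2^2\},
\]
and likewise for $Q_t$. This is their algorithm for arbitrary features.
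\item \emph{Plain.} $(P_t,Q_t)=(\tilde P_t,\tilde Q_t)$.
\item \emph{Clipped.} As plain, but with $G_t=L_t-\operatorname{clip}(M-S_t)$, where $\operatorname{clip}$ truncates every entry to magnitude at most $2\nu\|M_0\|_2$.
\end{itemize}
All variants commute with a common orthogonal change of basis in the factors, so the choice of singular vectors does not affect $L_t$. A step size is \emph{admissible} if $0<\eta\le1/(100\sigma_1^*)$. In all regimes considered, this includes their range $\eta\le1/(192\|M_0\|_2)$.

\section{Analysis}
We state the lower bounds, then the recovery guarantees and their cost. All proofs are in the appendices.

\subsection{Lower bounds}
For fixed $\kappa$, Theorem 2 of \citet{xue17} gives linear convergence of the projected variant when $\alpha\le c_\kappa/(\mu_1r^{3/2})$. This is sharp.

\begin{theorem}\label{thm:proj}
There is an absolute constant $C$ with the following property. For every sufficiently large $r\equiv1\pmod6$ and every $\eta\in(0,1/100]$, there is an instance with
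\[
\sigma_1^*=1,\quad\kappa=25,\quad\mu_1\le2,\quad d\le2r,\quad\alpha\le Cr^{-3/2},
\]
on which the projected variant with step size $\eta$ has $\|L_t-L^*\|_2\ge\sigma_r^*$ for all large $t$.
\end{theorem}

Put $\delta=\alpha\mu_1r$. Corruptions can leave an initial error of size $\delta$ in each singular component. Our features copy these errors onto a few rows that also meet one target component. The projection then acts on the target with strength $r\delta^2$. When this is a large constant, the target can be turned until it is orthogonal to the truth.

\begin{theorem}\label{thm:plain}
For every $\varepsilon\in(0,1/6]$ and every sufficiently large $r$, there is an instance with
\[
\sigma_1^*=1,\quad\kappa=2/\varepsilon,\quad\mu_1=1,\quad d\le2r,\quad\alpha\le r^{-4/3+\varepsilon},
\]
such that, for every admissible step size:
\begin{enumerate}
\item[(a)] the plain variant converges to a matrix $L_\infty$ with $\|L_\infty-L^*\|_2\ge2$;
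\item[(b)] on the same observation with $X=Y=I$, it converges to $L^*$.
\end{enumerate}
\end{theorem}

Here the copied errors raise the thresholds of about $2r$ rows. This can hide a corrupted block of spectral norm up to about $\sqrt r\,\delta^{3/2}$. By the time the errors have decayed, the algorithm has fitted the block. In both theorems $n$ is polynomial in $r$.

\subsection{Convergence}
\begin{theorem}\label{thm:rec}
There is an absolute constant $c>0$ such that, for all feasible features, all admissible step sizes and all $t\ge0$,
\[
\|L_t-L^*\|_F\le50\,\alpha\mu_1r^{3/2}\sigma_1^*\,(1-\eta\sigma_r^*/20)^t
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] the plain variant with $\alpha\le c/(\kappa^3\mu_1r^{4/3})$;
\item[(b)] the plain variant with $\alpha\le c/(\kappa^3\mu_2d)$;
\item[(c)] the clipped variant with $\alpha\le c/(\kappa^3\mu_1r)$.
\end{enumerate}
\end{theorem}

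For large $r$, the plain variant therefore solves the instances of Theorem \ref{thm:proj}, and the clipped variant also solves those of Theorem \ref{thm:plain}. We have not optimized the power of $\kappa$.

Parts (b) and (c) are optimal for fixed $\kappa$, by a standard example. Take $r$ constant diagonal blocks of side $k$, with $X=U$ and $Y=V$. Then $\mu_1r=\mu_2d=n/k$, and doubling one block changes at most $k$ entries per line. No method can succeed at $\alpha=k/n$.

\subsection{Complexity}
An iteration of the plain or clipped variant costs $O(rn^2)$, using linear-time selection. With $\eta$ of order $1/\sigma_1^*$, reducing the error bound by a factor $\epsilon$ takes one truncated SVD and $O(\kappa rn^2\log(1/\epsilon))$ further operations.

\section{Conclusion}
With arbitrary correct features, the projected, plain and clipped iterations have worst-case corruption exponents $3/2$, $4/3$ and $1$. The two failures differ in kind. In Theorem \ref{thm:proj}, one parameter of the instance is tuned to the step size so that the iterates approach a saddle point. In Theorem \ref{thm:plain}, one explicit instance defeats all admissible step sizes, but its condition number grows as $\varepsilon$ decreases. Removing $\varepsilon$ and finding the sharp dependence on $\kappa$ remain open.

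\appendix
\section{Convex Projection}
\begin{lemma}\label{lem:proj}
Let $P$ be the projection of $\tilde P$ onto $\mathcal P$.
\begin{enumerate}
\item[(a)] $\|P-P'\|_F\le\|\tilde P-P'\|_F$ for every $P'\in\mathcal P$.
\item[(b)] A linear isometry that preserves $\mathcal P$ and fixes $\tilde P$ also fixes $P$.
\item[(c)] No column of $P$ is longer than the corresponding column of $\tilde P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from non-expansiveness and uniqueness of convex projections. Since $0$ is strictly feasible, the KKT conditions give $P=(I+X^T\Lambda X)^{-1}\tilde P$ with $\Lambda$ diagonal and non-negative. This proves (c).
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:proj}}
We begin with a component used in both lower bounds.

\paragraph{Donors.}
Let $m,s$ be even, with $\delta=s/m$ small. The index set $\{1,\dots,n\}$ contains groups $0,\dots,r-1$ of size $m$, each divided into two halves, and possibly some extra indices. Let $\Pi_k$ be the coordinate projection onto group $k$. Let $u_k$ equal $m^{-1/2}$ on that group, and let $w_k$ equal $\pm m^{-1/2}$ on its two halves. Both vanish elsewhere.

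Write $X=[X_0,\dots,X_{r-1}]$ and $Y=[Y_0,\dots,Y_{r-1}]$ in blocks of one or two columns. Block $k\ge1$ is a \emph{left donor} of weight $\sigma\le1$ and coupling $\omega\in\{1,1/\sqrt2\}$ if the following hold.
\begin{itemize}
\item $Y_k=u_k$. For $l\ne k$, both $X_l$ and $Y_l$ vanish on group $k$.
\item $X_k$ is constant on each half of group $k$, has at most four non-zero rows elsewhere, and satisfies $\|\Pi_kX_k-[u_k,\omega w_k]\|_2\le\delta^2$.
\item The block contributes $\sigma X_ke_1u_k^T$ to $L^*$.
\item Its corruptions lie in the $k$-th diagonal block of $M$, with $s$ in each row and $s/2$ in each half of each column. At these positions $M_{ij}=\sigma\operatorname{sgn}((w_k)_i)/(2m)$.
\end{itemize}
Circulant matrices provide such a pattern. A \emph{right donor} is defined by transposition. Every block $k\ge1$ will be a donor. Block $0$ is the \emph{target}, whose contributions to $L^*$ and $S^*$ have the form $X_0(\cdot)Y_0^T$. In both constructions, different blocks contribute to disjoint sets of matrix entries.

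A state $(P,Q)$ is \emph{diagonal} if the $k$-th columns of $XP$ and $YQ$ have the form $X_ka_k$ and $Y_kb_k$. For a left donor we write
\[
a_k=\sqrt\sigma\,(1+x,y),\qquad b_k=\sqrt\sigma\,(1+z),
\]
and call $\zeta=(x,y,z)$ its error. For a right donor the roles of $a_k$ and $b_k$ are exchanged.

The spaces $\operatorname{col}X_0$ and $\operatorname{col}X_k+\operatorname{col}\Pi_k$, $k\ge1$, are mutually orthogonal, and likewise for $Y$. We will see that $M_0$, and $G_t$ at the diagonal states visited, are sums of one piece per block, with columns and rows in the corresponding spaces. Hence the SVD and the gradient step act on each block separately. Each piece of $M_0$ will have one singular value bounded below and all others $O(\delta)$. The initial state can therefore be taken diagonal, and gradient steps keep it diagonal.

\begin{lemma}\label{lem:donor}
Fix $\sigma$ and $K$, and let $\delta$ be small enough in terms of them.
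\begin{enumerate}
\item[(a)] A donor's piece of $M_0$ has one singular value $\sigma(1+O(\delta))$, and the others are $O(\delta)$. Its initial error satisfies $\|\zeta\|=O(\delta)$ and $y=\omega\delta/2+O(\delta^2)$, with absolute implied constants.
\item[(b)] At a diagonal state with $\|\zeta\|\le K\delta$, a gradient step with $\eta\le1/100$ gives
\[
\|\zeta^+\|\le(1-\eta\sigma/5)\|\zeta\|,\qquad y^+=(1-\eta\sigma)y+O_K(\eta\sigma\delta^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a left donor. Its piece is the restriction to column group $k$.

(a) In each row of this piece of $M$, the largest magnitude occurs at least $m-s$ times, so nothing is flagged. The piece equals $hu_k^T+Z$, where
\[
h=\sigma\big[(I-\delta\Pi_k)X_ke_1+\tfrac\delta2w_k\big],\qquad Z=\Pi_kS^*\Pi_k(I-u_ku_k^T).
\]
We have $Zu_k=0$ and $\|Z\|_2=O(\delta)$. Every column of $Z$ sums to zero on each half, so $Z^Th=0$. Thus $hu_k^T$ is the leading singular component, and $a_k=X_k^Th/\|h\|^{1/2}$, $b_k=\|h\|^{1/2}$. The claim follows from
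\[
\|h\|=\sigma(1+O(\delta)),\qquad X_k^Th=\sigma\big(1+O(\delta),\ \omega\delta/2+O(\delta^2)\big).
\]

(b) An uncorrupted residual entry in column group $k$ is repeated at least $m-s>11s$ times in its row, so it is not flagged. Within the diagonal block, uncorrupted residuals are $O_K(\sigma\delta/m)$ and corrupted ones exceed $\sigma/(4m)$ in magnitude. A line through this block has at most $s+4$ residuals that large. So exactly the corruptions are flagged.

The piece of $G_t$ is therefore $X_k(a_kb_k-\sigma e_1)u_k^T$ with the corrupted positions set to zero, and
\[
X_k^TG_tu_k=(I-\delta X_k^T\Pi_kX_k)(a_kb_k-\sigma e_1).
\]
Substituting into the update gives $\zeta^+=\zeta-\eta\sigma\big(H\zeta+O_K(\delta\|\zeta\|)\big)$, where
\[
H\zeta=\big(x+z+\tfrac{x-z}8,\ \ y,\ \ x+z-\tfrac{x-z}8\big).
\]
The matrix $H$ is symmetric with eigenvalues $2$, $1$ and $1/4$. Both claims follow.
\end{proof}

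\paragraph{The instance.}
Let $r=6N+1$, and let $C_0$ be an absolute constant chosen below. Put
\[
\delta=1/\lfloor\sqrt{N/C_0}\rfloor,\qquad m=2\delta^{-5},\qquad s=2\delta^{-4},\qquad n=rm+6N.
\]
We take $N$ large in terms of $C_0$. Then $C_0\le N\delta^2\le2C_0$, so $\alpha\le\delta/r\le4\sqrt{C_0}\,r^{-3/2}$. The instance has a parameter $\tau\in[0,1]$. Implied constants in this proof do not depend on $C_0$, $\tau$ or $\eta$.

For each $i\le N$ there are three left donors $(i,1),(i,2),(i,3)$, with coupling $1$ and weights $\sigma_{(1)}=\sigma_{(2)}=1$, $\sigma_{(3)}=1/25$. We call the second index the type. Define
\begin{gather*}
\gamma_1=(0,\tfrac4\delta),\qquad\gamma_2=\tfrac9{10}(1,-\tfrac2\delta),\qquad\gamma_3=(0,\tfrac{40}{3\delta}),\\
g_1=\tfrac1{30}(10,-1),\qquad g_2=\tfrac\tau3(1,1).
\end{gather*}
For each $i$, the matrix $\sqrt m\,X$ has six extra rows, one for each choice of signs in
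\[
\begin{array}{c|cccc}
&X_0&X_{(i,1)}&X_{(i,2)}&X_{(i,3)}\\\hline
\text{two rows}&g_1^T&\pm\gamma_1^T&0&0\\
\text{four rows}&g_2^T&0&\pm\gamma_2^T&\pm\gamma_3^T
\end{array}
\]
These rows vanish in all other blocks. For the target and each left donor, let $\Gamma_k$ be the Gram matrix of the part of $X_k$ on the extra rows. Then $\|\Gamma_k\|_2=O((N+\delta^{-2})/m)\le\delta^2$. Off the extra rows, set $X_k=[u_k,w_k](I-\Gamma_k)^{1/2}$.

The remaining $3N$ blocks are right donors, with $X_k=u_k$. Define $Y$ in the same way with left and right donors exchanged. The target is uncorrupted and contributes $\frac1{25}X_0e_1e_1^TY_0^T$ to $L^*$.

Summing over signs shows that $X$ and $Y$ have orthonormal columns, $9N+2$ each. So $\sigma_1^*=1$ and $\kappa=25$. The squared row lengths of $U$ and $V$ are $(1+O(\delta^2))/m$ on the groups and at most $(0.81+1/9)/m$ on the extra indices. Hence $\nu=(1+O(\delta^2))/m$ and $\mu_1\le2$.

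No entry of the target's piece is flagged, either in $M$ or in the residual at a diagonal state. Indeed, a row of this piece is $(Y_0f)^T$ for some $f\in\mathbb R^2$. Its entries have magnitude at most $\|f\|/(2\sqrt m)$ on the extra indices, and at least $0.9\|f\|/\sqrt m$ on one half of group $0$. The largest magnitude thus occurs at least $m/2>11s$ times.

The target therefore starts at $a_0=b_0=(1/5,0)$. If its two factors both equal $a=(p,q)$, a gradient step keeps them equal and gives
\begin{equation}\label{eq:target}
p^+=\big(1+\tfrac\eta{25}-\eta\|a\|^2\big)p,\qquad q^+=\big(1-\eta\|a\|^2\big)q.
\end{equation}
This preserves $\|a\|\le1/5$, since $x(1+\eta/25-\eta x^2)$ is increasing on $[0,1/5]$.

\paragraph{The projection.}
Consider the map that negates one donor's column of $P$ and also its feature rows. It preserves $\mathcal P$, because it only permutes the row lengths of $XP$. The matrices fixed by all these maps are exactly the diagonal ones. By Lemma \ref{lem:proj}(b), projection preserves diagonal states. The instance is also invariant under permutations of $i$, and under transposition with left and right donors exchanged. So the two target factors remain equal, and all donors of type $j$ share one error $\zeta_j$.

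We claim that, throughout the run, $\|a\|\le1/5$ and
\begin{equation}\label{eq:decay}
\Big(\sum_j\sigma_{(j)}\|\zeta_{j,t}\|^2\Big)^{1/2}\le C\delta\,(1-\eta/125)^t.
\end{equation}
Lemma \ref{lem:donor} and \eqref{eq:target} handle the initialization and the gradient steps. For the projection, note that $\beta:=2m\nu\|\tilde P_0\|_2^2=2+O(\delta)$. Let $P'$ have zero donor errors and the same target column as $\tilde P_t$. The squared row lengths of $XP'$ are at most $(1+O(\delta))/m$, so $P'\in\mathcal P$. By Lemma \ref{lem:proj}(a), projection does not increase the left side of \eqref{eq:decay}. By Lemma \ref{lem:proj}(c), it does not increase $\|a\|$. The claim follows by induction.

In particular, after projection the constraints on all rows in the groups are slack. Let $a_{(j)}$ be the two-dimensional factor of a donor of type $j$, and put $\xi_j=\gamma_j^Ta_{(j)}$. The projection minimizes $\|a-\tilde a\|^2+N\sum_j\|a_{(j)}-\tilde a_{(j)}\|^2$ subject to
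\begin{equation}\label{eq:constraints}
\xi_1^2+(g_1^Ta)^2\le\beta,\qquad\xi_2^2+\xi_3^2+(g_2^Ta)^2\le\beta.
\end{equation}
Along the run, the terms $(g_1^Ta)^2$ and $(g_2^Ta)^2$ are at most $0.01$. Denote the two multipliers at time $t$ by $N\lambda_t$ and $N\lambda_t'$. The KKT conditions give
\begin{gather}
\xi_1=\frac{\tilde\xi_1}{1+\lambda_t\|\gamma_1\|^2},\qquad
\xi_j=\frac{\tilde\xi_j}{1+\lambda'_t\|\gamma_j\|^2}\quad(j=2,3),\label{eq:kkt1}\\
a=\big(I+N\lambda_tg_1g_1^T+N\lambda_t'g_2g_2^T\big)^{-1}\tilde a.\label{eq:kkt2}
\end{gather}
The next lemma shows that the two constraints act one after the other. Put $t_1=\lceil1/(4\eta)\rceil$ and $t_2=\lceil2/\eta\rceil$.

\begin{lemma}\label{lem:schedule}
For all $\tau\in[0,1]$:
\begin{enumerate}
\item[(a)] $\lambda_0\ge c\delta^2$, and $\lambda_t=0$ for $t\ge t_1$;
\item[(b)] $\lambda'_t=0$ for $t\le t_1$, and $\sum_{t\le t_2}\lambda_t'\ge c\delta^2$;
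\item[(c)] $\lambda_t=\lambda'_t=0$ for $t\ge t_3$, where $t_3\ge t_2$ does not depend on $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi^*=(0,0.9,0)$. Lemma \ref{lem:donor} and \eqref{eq:decay} give initial values $\tilde\xi=(2,0,4/3)+O(\delta)$ and
\begin{equation}\label{eq:xi}
\tilde\xi_{j,t+1}-\xi_j^*=(1-\eta\sigma_{(j)})(\xi_{j,t}-\xi_j^*)+O(\eta\delta).
\end{equation}
By \eqref{eq:kkt1}, projection never increases $|\xi_j|$.

(a) The first projection reduces $\xi_1$ from $2+O(\delta)$ to at most $\sqrt\beta$, so $\lambda_0\|\gamma_1\|^2\ge c$. For $t\ge t_1$ we have $\xi_{1,t}^2\le2e^{-1/2}+O(\delta)$, so the first constraint is slack.

(b) For $t\le t_1$ we have $|\xi_{2,t}|\le0.9\eta t+O(\delta)\le0.24$ and $|\xi_{3,t}|\le4/3+O(\delta)$. The second constraint is then slack. At any time, projection changes $\xi_2$ and $\xi_3$ by $O(\lambda'_t/\delta^2)$. Put $R=\delta^{-2}\sum_{t\le t_2}\lambda'_t$. Since $2\le\eta t_2\le2.01$, iterating \eqref{eq:xi} yields
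\[
\xi_{2,t_2}\ge0.9(1-e^{-2})-O(R+\delta),\qquad
\xi_{3,t_2}\ge\tfrac43\big(1-\tfrac{2.01}{25}\big)-O(R+\delta).
\]
The squares of the two main terms sum to more than $2.1$. So \eqref{eq:constraints} forces $R\ge c$.

(c) By \eqref{eq:decay}, $\xi$ tends to $\xi^*$ uniformly in $\tau$. Both constraints are eventually slack.
\end{proof}

\paragraph{Turning the target.}
Up to time $t_1$, only the first constraint acts. Write the target in the orthogonal basis $(1,10)$, $(10,-1)$. By \eqref{eq:kkt2}, projection divides the second coefficient by $1+N\lambda_t\|g_1\|^2$. Thus $(p_0,q_0)$ is a positive multiple of
\[
(1,10)+\frac{10}{1+N\lambda_0\|g_1\|^2}\,(10,-1).
\]
Since $N\lambda_0\ge cC_0$, a large $C_0$ gives $q_0>0$ and $1/10\le p_0/q_0\le1/4$.

Such projections preserve the cone $\{q>0,\ p\ge q/10\}$ and do not increase $p/q$ on it. The step \eqref{eq:target} preserves both signs and multiplies $p/q$ by a factor in $[1,1+\eta/20]$. If $\tau=0$, then $g_2=0$, so the target stays in this cone and $p_{t_3}>0$.

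Now let $\tau=1$. After time $t_1$, projection fixes $q-p$ and divides $q+p$ by $1+2N\lambda_t'/9$. As long as $p\ge0$ and $t\le t_2$, we therefore have $q>0$ and
\[
p/q\le\tfrac14(1+\eta/20)^{t_2}\le\tfrac12.
\]
Suppose that $p_t\ge0$ for all $t\le t_2$, and consider $\Psi=\log\frac{q+p}{q-p}\ge0$. At time $t_1$ it is at most $\log3$. A gradient step raises $p/q$ by at most $\eta/40$, and hence $\Psi$ by at most $\eta/10$. By Lemma \ref{lem:schedule}(b),
\[
0\le\Psi_{t_2}\le\log3+1-\sum_{t\le t_2}\log\big(1+\tfrac29N\lambda'_t\big)\le\log3+1-\log(1+cC_0).
\]
This is false once $C_0$ is large enough, which fixes $C_0$. So there is a first time $t\in(t_1,t_2]$ with $p_t<0$, and at that time $q_t>p_t$. The cone $\{p<0,\ q>p\}$ is preserved by \eqref{eq:target} and by all later projections. Hence $p_{t_3}<0$.

The flagged positions do not depend on $\tau$. The convex constraints \eqref{eq:constraints} vary continuously with $\tau$ and hold strictly at $0$. So $p_{t_3}$ is continuous in $\tau$, and it vanishes for some $\tau\in(0,1)$. For this $\tau$, Lemma \ref{lem:schedule}(c) and \eqref{eq:target} give $p_t=0$ for all $t\ge t_3$. Then
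\[
(X_0e_1)^T(L^*-L_t)(Y_0e_1)=\tfrac1{25}-p_t^2=\sigma_r^*,
\]
which proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:plain}}
\paragraph{The instance.}
Let $\sigma=\varepsilon/2$ and $s=2(r-1)$. Let $m$ be the smallest even integer with $m\ge sr^{1/3-\varepsilon}$, and let $n=rm$. Then $\delta=s/m\sim r^{-1/3+\varepsilon}$ and $\alpha=\delta/r\le r^{-4/3+\varepsilon}$. Put
\[
L^*=u_0u_0^T+\sigma\sum_{k=1}^{r-1}u_ku_k^T,
\]
so that $\mu_1=1$ and $\kappa=2/\varepsilon$.

Let group $0$ be $\{1,\dots,m\}$, and split it into $J=\{1,\dots,s\}$ and the rest $J'$. The columns of $X_0=Y_0$ are the normalized indicators of $J'$ and $J$, in that order. Each $k\ge1$ is a left donor of weight $\sigma$ and coupling $1/\sqrt2$, with
\[
X_k=\big[u_k,\ \tfrac1{\sqrt2}w_k+\tfrac12(e_{2k-1}-e_{2k})\big].
\]
These features are orthonormal and feasible. In addition to the donors' corruptions, set $S^*=4/s$ on $J\times J$. The target's piece of $M$ is then $X_0WY_0^T$, where
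\[
W=\phi\phi^T+4e_2e_2^T,\qquad\phi=(\sqrt{1-\delta},\sqrt\delta).
\]
The matrix $W$ has eigenvalues $\lambda_+=4+O(\delta)$ and $\lambda_-=1+O(\delta)$, with unit eigenvectors
\[
f_+=(\sqrt\delta/3,\,1)+O(\delta),\qquad f_-=(1,\,-\sqrt\delta/3)+O(\delta).
\]

An entry of the target's piece outside $J\times J$ is repeated at least $m-s$ times in its row or column, so it is never flagged. The initialization flags all of $J\times J$ and leaves $\phi\phi^T-\delta e_2e_2^T$. Both target factors therefore start at the same vector $a(0)=\phi+O(\delta)$. As long as $J\times J$ is not flagged in the gradient phase, both follow
\begin{equation}\label{eq:free}
a(t+1)=a(t)+\eta\big(W-\|a(t)\|^2I\big)a(t).
\end{equation}

\begin{lemma}\label{lem:free}
Let $\ell=\log(1/\delta)$. The recursion \eqref{eq:free} satisfies $\|a(t)\|^2\le\lambda_+$ and $a(t)\to\sqrt{\lambda_+}f_+$. For $\eta t\ge5\ell$,
\[
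W-a(t)a(t)^T=\lambda_-f_-f_-^T+O(\delta^2).
\]
\end{lemma}
\begin{proof}
The norm bound is preserved because $x(1+\eta(\lambda_+-x^2))$ is increasing on $[0,\sqrt{\lambda_+}]$. Write $a=pf_++qf_-$. Then $p_0=\frac43\sqrt\delta+O(\delta)\ge\sqrt\delta$, and $p_t$ is non-decreasing. Each step multiplies $q/p$ by
\[
1-\frac{\eta(\lambda_+-\lambda_-)}{1+\eta(\lambda_+-\|a\|^2)}\in[0,1-2\eta].
\]
So $q_t\to0$, and $|q_t|\le3\delta^{-1/2}e^{-2\eta t}\le\delta^2$ for $\eta t\ge2\ell$. The positive limit of $p_t$ must then be $\sqrt{\lambda_+}$.

The gap $g=\lambda_+-p^2\ge0$ is non-increasing. While $\eta t\ge2\ell$ and $g\ge\delta^2$, we have $q^2\le g/2$, and so $(p^+)^2\ge p^2(1+\eta g)$. Each such step multiplies $g/p^2$ by at most
\[
\frac{1-\eta p^2}{1+\eta g}\le1-3\eta.
\]
This ratio starts below $5/\delta$, so $g\le\delta^2$ once $\eta t\ge5\ell$.
\end{proof}

\paragraph{Part (a).}
We show by induction on $t$ that no entry of $J\times J$ is flagged in the gradient phase. By Lemma \ref{lem:donor}, the donor errors tend to zero and
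\[
y_t=(1-\eta\sigma)^t\delta/\sqrt8+O(\delta^2).
\]

Suppose first that $\eta t\le5\ell$. Then $(1-\eta\sigma)^t\ge\delta^{6\sigma}\ge\sqrt\delta$, so $y_t\ge\delta^{1+6\sigma}/3$. Each row in $J$ meets one donor. In that donor's columns it has $m$ residuals of magnitude
\[
\frac{\sigma y_t(1+z_t)}{2\sqrt m}\ge\frac{\sigma\delta^{1+6\sigma}}{7\sqrt m}=\frac{\sigma\sqrt s\,\delta^{3/2+3\varepsilon}}{7s}.
\]
The quantity $\sqrt s\,\delta^{3/2+3\varepsilon}$ has order $r^{\varepsilon/2+3\varepsilon^2}$, so these residuals exceed $5/s$ for large $r$. By Lemma \ref{lem:free}, the residuals on $J\times J$ have magnitude at most $5/s$. They are not flagged.

Suppose next that $\eta t\ge5\ell$. By Lemma \ref{lem:free}, the residuals on $J\times J$ and on $J\times J'$ have magnitudes
\[
\frac{(1+o(1))\delta/9}{s}=\frac{1+o(1)}{9m}\qquad\text{and}\qquad\frac{(1+o(1))\sqrt\delta/3}{\sqrt{s(m-s)}}=\frac{1+o(1)}{3m}
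\]
as $r\to\infty$, uniformly in $t$ and $\eta$. Since $|J'|>11s$, again $J\times J$ is not flagged.

Thus \eqref{eq:free} holds for all $t$, and
\[
L_t-L^*\to X_0(\lambda_+f_+f_+^T-\phi\phi^T)Y_0^T.
\]
The limit has spectral norm at least $\lambda_+-1\ge2$.

\paragraph{Part (b).}
Replace each $X_k$, $k\ge1$, by $[u_k,w_k]$. This changes neither $M$ nor $L^*$, and Lemma \ref{lem:donor} applies with coupling $1$.

Suppose that the target factors equal $\phi+v$ with $\|v\|=O(\delta)$, as they do initially. The residuals on $J\times J$ are $(4+O(\delta))/s$, and all other residuals in those lines are $O(\delta/\sqrt{sm})$. So $J\times J$ is flagged. In target coordinates, $G_t$ is $(\phi+v)(\phi+v)^T-\phi\phi^T$ with its $(2,2)$ entry set to zero. Hence
\[
v^+=v-\eta\big((I+\phi\phi^T)v+O(\delta\|v\|)\big),\qquad\|v^+\|\le(1-\eta/2)\|v\|.
\]
By induction, $L_t\to L^*$ with these features.

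This run coincides with the run for $X=Y=I$, because its initial singular vectors and its unrestricted gradients already lie in the feature spaces. For the target this is immediate. For a donor, $h$ and $G_tu_k$ lie in $\operatorname{span}\{u_k,w_k\}$. Also $G_t^Tu_k$ and $G_t^Tw_k$ are multiples of $u_k$, since every half column has $s/2$ corruptions.\qed

\subsection{Proof of Theorem \ref{thm:rec}}
Rescale so that $\sigma_1^*=1$, and put $\delta=\alpha\mu_1r=s\nu$. In all three cases $\delta\le c/\kappa^3$. Dropping the time index, write
\[
A=XP,\quad B=YQ,\quad\Delta=AB^T-L^*,\quad D=A^TA-B^TB,\quad E=G-\Delta.
\]
Let $U_\perp,V_\perp$ complete $U,V$ to orthogonal matrices. Split $\Delta$ as the sum of
\[
\Delta^{(1)}=\Delta VV^T,\qquad\Delta^{(2)}=UU^T\Delta V_\perp V_\perp^T,\qquad\Delta^{(3)}=U_\perp U_\perp^T\Delta V_\perp V_\perp^T.
\]
For $p\in\{2,4,\infty\}$ define
\[
\Phi_p=\|U^T\Delta V\|_{S_p}+\|U_\perp^T\Delta V\|_{S_p}+\|U^T\Delta V_\perp\|_{S_p}+\|D\|_{S_p}.
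\]
Let $\varrho=c_0/\kappa^2$, where $c_0$ is a small absolute constant. The constants $C$ below do not depend on $c_0$ or $c$. We need three lemmas.

\begin{lemma}\label{lem:init}
We have $\|M_0-L^*\|_2\le4\delta$, and initially $\Phi_p\le25\delta r^{1/p}$.
\end{lemma}
\begin{proof}
An unflagged entry of $M$ has magnitude at most $\|L^*\|_\infty\le\nu$. So $M_0-L^*$ has at most $2s$ non-zero entries per line, each of magnitude at most $2\nu$. This proves the first claim. Weyl's inequality then gives $\|U_0\Sigma_0V_0^T-L^*\|_2\le8\delta$ and $\|\Sigma_0^{-1}\|_2\le2\kappa$. By feasibility, $\|\Delta\|_2\le8\delta$.

Next, $\Sigma_0-A^TA$ is the Gram matrix of
\[
(I-XX^T)U_0\Sigma_0^{1/2}=(I-XX^T)(M_0-L^*)V_0\Sigma_0^{-1/2}.
\]
It is therefore positive semidefinite with norm at most $32\kappa\delta^2\le\delta$. The same holds for $\Sigma_0-B^TB$, so $\|D\|_2\le\delta$. Each of the four matrices in $\Phi_p$ has rank at most $r$.
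\end{proof}

\begin{lemma}\label{lem:noise}
In the plain and clipped variants, $E$ has at most $12s$ non-zero entries per line. Moreover $\|E\|_\infty\le2\|\Delta\|_\infty$, $\|E\|_F\le C\|\Delta\|_F$, and
\begin{gather}
\|EV\|_F+\|U^TE\|_F\le C\sqrt\delta\,\|\Delta\|_F,\label{eq:tangent}\\
\|E\|_{S_4}\le C\Big(\sqrt\delta\,\|\Delta\|_F+\|\Delta^{(3)}\|_F+\big(\sqrt\delta\,\|\Delta\|_F\|\Delta\|_2\big)^{1/2}\Big).\label{eq:s4}
\end{gather}
In the clipped variant, also $\|E\|_2\le60\delta$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of flagged or corrupted positions, which has at most $12s$ elements per line. Let $\rho_i$ and $\rho'_j$ be the $s$-th largest magnitudes in row $i$ and column $j$ of $\Delta$.

In the plain variant, $E=S-S^*$ vanishes off $\Omega$ and equals $-\Delta$ at flagged positions. The residual $S^*-\Delta$ differs from $-\Delta$ in at most $s$ positions per line. So an unflagged residual has magnitude at most $\max(\rho_i,\rho'_j)$. It follows that
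\begin{equation}\label{eq:entry}
|E_{ij}|\le\big(|\Delta_{ij}|+\max(\rho_i,\rho_j')\big)\mathbf 1_\Omega(i,j).
\end{equation}
In the clipped variant, $E=L^*-\operatorname{clip}(M-S)$. The clipping level lies in $[\nu,4\nu]$, so clipping moves no entry further from $L^*$. Hence \eqref{eq:entry} still holds. In addition $\|E\|_\infty\le5\nu$, which gives $\|E\|_2\le60\delta$.

The bound on $\|E\|_\infty$ follows from \eqref{eq:entry}. By incoherence,
\[
|\Delta^{(1)}_{ij}|\le\sqrt\nu\|\Delta^{(1)}_{i\cdot}\|,\qquad|\Delta^{(2)}_{ij}|\le\sqrt\nu\|\Delta^{(2)}_{\cdot j}\|,\qquad\|\Delta^{(1)}_{\cdot j}\|,\ \|\Delta^{(2)}_{i\cdot}\|\le\sqrt\nu\|\Delta\|_2.
\]
The $s$-th largest magnitude in a vector $f+g$ is at most $\|f\|_\infty+\|g\|/\sqrt s$. Apply this to $\rho_i$ with $f=\Delta^{(1)}_{i\cdot}$, and to $\rho_j'$ with $f=\Delta^{(2)}_{\cdot j}$. We can then write $E=E'+E''$, with both parts supported on $\Omega$ and
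\begin{align*}
|E'_{ij}|&\le2\sqrt\nu\big(\|\Delta^{(1)}_{i\cdot}\|+\|\Delta^{(2)}_{\cdot j}\|\big)+|\Delta^{(3)}_{ij}|+\big(\|\Delta^{(3)}_{i\cdot}\|+\|\Delta^{(3)}_{\cdot j}\|\big)/\sqrt s,\\
|E''_{ij}|&\le\big(\|\Delta^{(2)}_{i\cdot}\|+\|\Delta^{(1)}_{\cdot j}\|\big)/\sqrt s.
\end{align*}
Summing squares over $\Omega$ gives
\[
\|E'\|_F\le C\big(\sqrt\delta\|\Delta\|_F+\|\Delta^{(3)}\|_F\big),\qquad\|E''\|_F\le C\|\Delta\|_F.
\]
This bounds $\|E\|_F$. Also $\|E''\|_2\le12s\|E''\|_\infty\le24\sqrt\delta\|\Delta\|_2$. Now \eqref{eq:s4} follows from $\|E'\|_{S_4}\le\|E'\|_F$ and $\|E''\|_{S_4}^2\le\|E''\|_2\|E''\|_F$.

Finally, the Cauchy--Schwarz inequality gives $\|E_{i\cdot}V\|\le\sqrt{12s\nu}\,\|E_{i\cdot}\|$, and similarly for the columns of $U^TE$. This proves \eqref{eq:tangent}.
\end{proof}

\begin{lemma}\label{lem:step}
If $\Phi_\infty\le\varrho$, then $\|\Delta\|_{S_p}\le2\Phi_p$ and $\|\Delta^{(3)}\|_F\le2\kappa\Phi_4^2$. If also $\|E\|_2\le\varrho$, the next iterate satisfies
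\begin{equation}\label{eq:step}
\Phi_p^+\le\Big(1-\frac\eta{10\kappa}\Big)\Phi_p+C\eta\big(\|EV\|_{S_p}+\|U^TE\|_{S_p}+\sqrt\varrho\,\|E\|_{S_p}\big).
\end{equation}
\end{lemma}
\begin{proof}
The matrix $\Sigma+U^T\Delta V$ has an inverse of norm at most $2\kappa$. Since $L=AB^T$ has rank at most $r$, its Schur complement vanishes:
\[
U_\perp^T\Delta V_\perp=(U_\perp^T\Delta V)(\Sigma+U^T\Delta V)^{-1}(U^T\Delta V_\perp).
\]
H\"older's inequality for Schatten norms gives the first two claims.

From $(AA^T)^2=LL^T+ADA^T$ we get $\|A\|_2^2\le2$, and then $\|(AA^T)^2-U\Sigma^2U^T\|_2\le C\varrho$. Positive semidefinite matrices satisfy $\|F_1^{1/2}-F_2^{1/2}\|_2\le\|F_1-F_2\|_2^{1/2}$ \citep[Theorem X.1.1]{bhatia97}. Arguing in the same way for $B$, we obtain
\begin{equation}\label{eq:gram}
\|AA^T-U\Sigma U^T\|_2+\|BB^T-V\Sigma V^T\|_2\le C\sqrt\varrho.
\end{equation}
For small $c_0$, the matrix $K=A^TA+B^TB$ thus satisfies $\kappa^{-1}I\preceq K\preceq4I$.

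Let $\hat E=XX^TEYY^T$. The update is $A^+=A-\eta G_A$ and $B^+=B-\eta G_B$, where
\[
G_A=(\Delta+\hat E)B+\tfrac1{16}AD,\qquad G_B=(\Delta+\hat E)^TA-\tfrac1{16}BD.
\]
Expanding gives
\begin{align*}
\Delta^+&=\Delta-\eta\big[(\Delta+\hat E)BB^T+AA^T(\Delta+\hat E)\big]+\eta^2G_AG_B^T,\\
D^+&=D-\tfrac\eta{16}(KD+DK)+\eta^2(G_A^TG_A-G_B^TG_B).
\end{align*}
Both gradients have spectral norm at most $C\varrho$ and $S_p$ norm at most $C(\Phi_p+\|E\|_{S_p})$. Drop the $\eta^2$ terms, and replace $AA^T,BB^T$ by $U\Sigma U^T,V\Sigma V^T$. By \eqref{eq:gram}, this changes $\Phi_p^+$ by at most $C\eta\sqrt\varrho(\Phi_p+\|E\|_{S_p})$. By feasibility, the remaining terms with $\hat E$ contribute at most $C\eta(\|EV\|_{S_p}+\|U^TE\|_{S_p})$.

What is left acts on the four matrices in $\Phi_p$ by sending $Z$ to, respectively,
\[
Z-\eta(\Sigma Z+Z\Sigma),\quad Z(I-\eta\Sigma),\quad(I-\eta\Sigma)Z,\quad Z-\tfrac\eta{16}(KZ+ZK).
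\]
The first and last maps are averages of a left and a right multiplication. So each of the four multiplies the $S_p$ norm by at most $1-\eta/(8\kappa)$. For small $c_0$ we have $C\sqrt\varrho\le1/(40\kappa)$, and \eqref{eq:step} follows.
\end{proof}

We now prove the theorem. Take $p=4$ in case (a), and $p=\infty$ in cases (b) and (c). We show by induction that
\begin{equation}\label{eq:ind}
\Phi_p(t)\le\varrho,\qquad\Phi_2(t)\le25\delta\sqrt r\,\Big(1-\frac\eta{20\kappa}\Big)^t.
\end{equation}
Lemma \ref{lem:init} gives this at $t=0$ if $c\le c_0/25$. In case (a) we use $\delta r^{1/4}\le\delta r^{1/3}\le c/\kappa^3$.

Assume \eqref{eq:ind} at time $t$. It suffices to prove
\begin{equation}\label{eq:goal}
\|E\|_{S_p}\le c_1\varrho/\kappa=c_0c_1\kappa^{-3},
\end{equation}
where $c_1=\min\{1,1/(30C)\}$ with $C$ as in \eqref{eq:step}. Indeed, Lemma \ref{lem:step} then applies and gives $\Phi_p^+\le\varrho$. Applied to the Frobenius norm and combined with Lemma \ref{lem:noise}, it also gives
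\[
\Phi_2^+\le\Big(1-\frac\eta{10\kappa}+C\eta(\sqrt\delta+\sqrt\varrho)\Big)\Phi_2\le\Big(1-\frac\eta{20\kappa}\Big)\Phi_2.
\]

In case (a), $\sqrt\delta\|\Delta\|_F\le50\delta^{3/2}\sqrt r\le50c^{3/2}\kappa^{-9/2}$. By \eqref{eq:s4} and Lemma \ref{lem:step},
\[
\|E\|_{S_4}\le C\big(c^{3/2}\kappa^{-9/2}+c_0^2\kappa^{-3}+c^{3/4}\kappa^{-13/4}\big).
\]
In case (b), $\Delta=XX^T\Delta YY^T$ gives $\|\Delta\|_\infty\le(\mu_2d/n)\|\Delta\|_2$. Hence
\[
\|E\|_2\le24\alpha\mu_2d\,\|\Delta\|_2\le48c\varrho\kappa^{-3}.
\]
In case (c), $\|E\|_2\le60\delta\le60c\kappa^{-3}$.

Choosing first $c_0$ and then $c$ small enough gives \eqref{eq:goal} in every case. This completes the induction, and $\|L_t-L^*\|_F\le2\Phi_2(t)$ proves the theorem.\qed

\end{document}
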